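# A Short Proof for Bandits with Abstention under Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit bandits with expert advice in which the learner may abstain for zero reward. Pasteris et al. (2024) proved that their algorithm CBA competes with every nonnegative combination of experts that forms a valid policy. We give an elementary proof of this theorem, which also lowers its factor $12K+2$ to $4K+1$. The proof writes the change in an expert's weight over a whole trial as a difference of two exponentials, and it needs no results on mirror descent or Bregman projections. The same argument shows that the numerical root search in CBA can be replaced by a division, with no loss in the bound.

## 1 Introduction

In bandits with expert advice, a learner repeatedly consults a set of experts, plays an action, and sees the reward of that action alone. The Exp4 algorithm (Auer et al., 2002) does nearly as well as the best convex combination of the experts. Pasteris et al. (2024) showed that much more is possible if the learner can abstain. Their algorithm CBA (confidence-rated bandits with abstentions) competes with combinations whose coefficients may sum to far more than one. For example, it competes with the sum of many experts that are active on disjoint sets of trials.

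Each trial of CBA first shrinks the experts' weights until they define a probability distribution, and then updates them with a reward estimate. The original proof identifies each of these two steps as the solution of a convex program, and applies an inequality for Bregman divergences to each.

In this paper we handle both steps at once. The weights before and after a trial are both exponential multiples of the weights that are actually played. Expanding the two exponentials gives a single inequality with three terms. The first is the regret, the second is nonpositive, and the third is a second moment. Summing over the trials proves the theorem.

The proof uses so little about the shrinking step that it also covers a closed-form variant of CBA, whose running time involves no convention about the precision of a root search.

### 1.1 Additional related work

The problem, the algorithm and the theorem are due to Pasteris et al. (2024), and theirs is the only earlier proof that we know of. Their setting builds on specialists (Freund et al., 1997) and experts that report confidences (Blum and Mansour, 2007). Nguyen and Mehta (2024) give potential arguments for bandit versions of those two models. Their benchmark is a single expert, with each trial weighted by that expert's confidence.

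Our tools are classical. Relative entropy is the usual potential for multiplicative updates (Kivinen and Warmuth, 1997), and Pasteris et al. use it too. Quadratic bounds on the exponential and second moments of importance-weighted estimates are standard in bandit analysis (Auer et al., 2002; Shalev-Shwartz, 2012). Herbster and Warmuth (2001) analyze online updates followed by Bregman projections, and Bernasconi et al. (2024) use entropic projections onto changing sets under bandit feedback.

Our variant has two antecedents. It raises weights only when a weighted sum is below a threshold, as Winnow does (Littlestone, 1988). It also plays a feasible point while penalizing an unconstrained iterate, as in the reduction of Cutkosky and Orabona (2018).

## 2 Problem formulation and notation

We keep the notation of Pasteris et al. There are $E$ experts and $T$ trials. The actions are $[K]\cup\{\square\}$, where $\square$ is abstention. Let
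$$\mathcal A:=\{\boldsymbol s\in[0,1]^K \mid \|\boldsymbol s\|_1\le 1\}.$$
For $\boldsymbol s\in\mathcal A$, a draw from $\boldsymbol s$ returns $a\in[K]$ with probability $s_a$, and returns $\square$ with the remaining probability.

The advice $\boldsymbol e^i_t\in\mathcal A$ and the rewards $\boldsymbol r_t\in[-1,1]^K$ are fixed in advance, and $r_{t,\square}:=0$. Trial $t$ runs as follows:

1. The learner sees $\boldsymbol e^1_t,\dots,\boldsymbol e^E_t$.
2. It plays $a_t\in[K]\cup\{\square\}$.
3. It receives and observes $r_{t,a_t}$.

The *confidence* of expert $i$ is $c_{t,i}:=\|\boldsymbol e^i_t\|_1\in[0,1]$. The *unnormalized relative entropy* of $\boldsymbol u,\boldsymbol v\in\mathbb R^E_+$ is
$$\Delta(\boldsymbol u,\boldsymbol v):=\sum_{i\in[E]}\Big(u_i\ln\frac{u_i}{v_i}-u_i+v_i\Big),$$
where $u_i\ln(u_i/v_i)$ is $0$ if $u_i=0$, and is $+\infty$ if $u_i>v_i=0$.

We use two familiar inequalities:
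$$\exp(x)\ge 1+x\quad(x\in\mathbb R),\qquad\qquad \exp(x)\le 1+x+x^2\quad(x\le 1).\tag{1}$$
The first, with $x=\ln(v_i/u_i)$, gives $\Delta\ge0$. The second holds because $(\exp(x)-1-x)/x^2=\int_0^1(1-z)\exp(zx)\,dz$ increases with $x$ and is less than $1$ at $x=1$.

## 3 Main result

A vector $\boldsymbol u\in\mathbb R^E_+$ combines the advice on trial $t$ into $\boldsymbol\pi_t(\boldsymbol u):=\sum_i u_i\boldsymbol e^i_t$. This lies in $\mathcal A$ exactly when $\boldsymbol u\cdot\boldsymbol c_t\le1$. The valid combinations and their cumulative rewards are therefore
$$\mathcal V:=\{\boldsymbol u\in\mathbb R^E_+\mid \boldsymbol u\cdot\boldsymbol c_t\le1\text{ for all }t\in[T]\},\qquad \rho(\boldsymbol u):=\sum_{t\in[T]}\boldsymbol r_t\cdot\boldsymbol\pi_t(\boldsymbol u).$$

We recall CBA in Section 4 and prove the following in Appendix A.

**Theorem 3.1.** *For all parameters $\eta\in(0,1)$ and $\boldsymbol w_1\in\mathbb R^E_+$, and every $\boldsymbol u\in\mathcal V$, CBA satisfies*
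$$\sum_{t\in[T]}\mathbb E[r_{t,a_t}]\ \ge\ \rho(\boldsymbol u)-\frac{\Delta(\boldsymbol u,\boldsymbol w_1)}{\eta}-\eta(4K+1)T .$$
*Each trial takes time $\mathcal O(KE)$.*

Since $\rho(\boldsymbol u)$ is not random and $4K+1\le12K+2$, this implies Theorem 3.1 of Pasteris et al. As in their theorem, the running time counts the precision of the bisection as a constant.

We now compare the proofs. Firstly, the original proof needs variational descriptions of the two weight changes, one of them obtained with Lagrange multipliers. It then applies a lemma imported from Beck (2017, Theorem 9.12) twice. A textbook mirror descent proof has the same two parts: a Pythagorean inequality for the projection and a local-norm bound for the update. Here the one-line inequality (3) replaces both parts. No minimization problem appears, and the potential is never evaluated at the intermediate weights.

Secondly, the original proof expands the square of each expert's estimated reward and bounds the resulting terms in turn. We use only that this estimate is a difference of two nonnegative numbers, so the cross term can be dropped. The second-moment bound is then the single line (5).

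## 4 The CBA algorithm

**Algorithm 1:** CBA$(\boldsymbol w_1,\eta)$, from Pasteris et al. (2024). For $t=1,\dots,T$:

1. Read the advice and compute $\boldsymbol c_t$.
2. If $\boldsymbol w_t\cdot\boldsymbol c_t\le1$, set $\lambda_t:=0$ and $\tilde{\boldsymbol w}_t:=\boldsymbol w_t$.
3. Otherwise set $\tilde w_{t,i}:=w_{t,i}\exp(-\lambda_tc_{t,i})$, where $\lambda_t>0$ is found by bisection so that $\tilde{\boldsymbol w}_t\cdot\boldsymbol c_t=1$.
4. Draw $a_t$ from $\boldsymbol s_t:=\sum_i\tilde w_{t,i}\boldsymbol e^i_t$ and observe $r_{t,a_t}$.
5. Set $g_{t,i}:=c_{t,i}-y_{t,i}$, where
$$y_{t,i}:=\begin{cases}e^i_{t,a_t}(1-r_{t,a_t})/s_{t,a_t}&\text{if }a_t\in[K],\\ 0&\text{if }a_t=\square.\end{cases}$$
6. Set $w_{t+1,i}:=w_{t,i}\exp(\eta g_{t,i}-\lambda_tc_{t,i})$.

The root in step 3 exists because $\sum_ic_{t,i}w_{t,i}\exp(-\lambda c_{t,i})$ decreases continuously from a value above $1$ towards $0$. Steps 2 and 3 ensure that
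$$\tilde{\boldsymbol w}_t\cdot\boldsymbol c_t\le 1,\quad\text{with equality whenever }\lambda_t>0.\tag{2}$$
In particular $\boldsymbol s_t\in\mathcal A$.

Steps 5 and 6 are the original update with its definitions substituted. Pasteris et al. write $g_{t,i}=\boldsymbol e^i_t\cdot\hat{\boldsymbol r}_t$, where $\hat r_{t,a}$ is $1-(1-r_{t,a})/s_{t,a}$ for $a=a_t$ and is $1$ otherwise. They then set $w_{t+1,i}=\tilde w_{t,i}\exp(\eta g_{t,i})$.

Their pseudocode prints the test in step 2 as $\|\boldsymbol c_t\|_1\le1$. This is a misprint: their derivation and proof define $\tilde{\boldsymbol w}_t$ as the projection of $\boldsymbol w_t$ onto $\{\boldsymbol v\in\mathbb R_+^E\mid\boldsymbol v\cdot\boldsymbol c_t\le1\}$, which gives the test above. Under the printed test, $\boldsymbol s_t$ need not lie in $\mathcal A$.

## 5 Abstention without bisection

Define *threshold CBA* by replacing step 3 of Algorithm 1 with the following and keeping the other steps as written:

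> 3′. Otherwise set $\lambda_t:=\eta$ and $\tilde{\boldsymbol w}_t:=\boldsymbol w_t/(\boldsymbol w_t\cdot\boldsymbol c_t)$.

Thus every trial multiplies weight $i$ by $\exp(-\eta y_{t,i})$. Trials with $\boldsymbol w_t\cdot\boldsymbol c_t\le1$ also multiply it by $\exp(\eta c_{t,i})$. The rescaled weights are used only to draw the action, and the stored weights are never projected.

**Theorem 5.1.** *Threshold CBA satisfies the reward bound of Theorem 3.1. Each trial uses $\mathcal O(KE)$ arithmetic operations and comparisons, $E$ exponentials, and one random draw.*

The proof is in Appendix A.1. For comparison, Pasteris et al. account for the cost of bisection by clipping the weights and restricting to comparators with $\|\boldsymbol u\|_\infty\le Z$. This gives time $\mathcal O(KE+E\ln(EZT))$ per trial and adds $1$ to the regret. Theorem 5.1 needs neither the restriction nor the two extra terms.

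## A CBA analysis

*Proof of Theorem 3.1.* We may assume that all weights are positive. Indeed, if $w_{1,i}=0$, then either $u_i>0$ and the bound is vacuous, or $u_i=0$ and expert $i$ can be deleted.

Fix a trial $t$, condition on the earlier draws, drop the index $t$, and write $\boldsymbol w'$ for $\boldsymbol w_{t+1}$. Since $c_i\in[0,1]$ and $y_i\ge0$, we have $\eta g_i\le1$ and $g_i^2\le c_i^2+y_i^2$. So (1) gives
$$w_i'-w_i=\tilde w_i\big(\exp(\eta g_i)-\exp(\lambda c_i)\big)\le\tilde w_i\big(\eta g_i-\lambda c_i+\eta^2(c_i^2+y_i^2)\big).\tag{3}$$
Subtract $u_i\ln(w'_i/w_i)=u_i(\eta g_i-\lambda c_i)$ and sum over $i$:
$$\Delta(\boldsymbol u,\boldsymbol w')-\Delta(\boldsymbol u,\boldsymbol w)\le\eta(\tilde{\boldsymbol w}-\boldsymbol u)\cdot\boldsymbol g+\lambda(\boldsymbol u-\tilde{\boldsymbol w})\cdot\boldsymbol c+\eta^2\sum_i\tilde w_i(c_i^2+y_i^2).\tag{4}$$

*First term.* As $s_a=0$ forces $e^i_a=0$, we have $\mathbb E[g_i]=c_i-\sum_ae^i_a(1-r_a)=\boldsymbol e^i\cdot\boldsymbol r$. So this term has mean $\eta\,\boldsymbol r\cdot(\boldsymbol s-\boldsymbol\pi_t(\boldsymbol u))$, and $\boldsymbol r\cdot\boldsymbol s$ is the learner's expected reward.

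*Second term.* By (2), either $\lambda=0$, or $\lambda>0$ and $\tilde{\boldsymbol w}\cdot\boldsymbol c=1\ge\boldsymbol u\cdot\boldsymbol c$. So this term is at most $0$.

*Third term.* If $a\in[K]$ is drawn, then
$$\sum_i\tilde w_i(c_i^2+y_i^2)\le\sum_i\tilde w_i\Big(c_i+\frac{4e^i_a}{s_a^2}\Big)\le1+\frac4{s_a}.\tag{5}$$
If $\square$ is drawn, the sum is at most $1$. Since $a$ has probability $s_a$, this term has mean at most $\eta^2(4K+1)$.

Now take full expectations in (4), sum over $t$, and use $\Delta(\boldsymbol u,\boldsymbol w_{T+1})\ge0$:
$$-\Delta(\boldsymbol u,\boldsymbol w_1)\le\eta\Big(\sum_{t\in[T]}\mathbb E[r_{t,a_t}]-\rho(\boldsymbol u)\Big)+\eta^2(4K+1)T.$$
Dividing by $\eta$ gives the reward bound.

For the running time, steps 1 and 4 cost $\mathcal O(KE)$. Steps 2, 5 and 6 cost $\mathcal O(E)$, as does each iteration of the constant-precision bisection in step 3. $\blacksquare$

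### A.1 The case without bisection

*Proof of Theorem 5.1.* Apart from positivity of the weights, the proof above uses step 3 only through (2) and the upper bound on $w_i'-w_i$ in (3). Step 3′ clearly preserves positivity and (2). When it is executed, we have $\eta g_i-\lambda c_i=-\eta y_i\le0$ and $w_i\ge\tilde w_i$. Hence
$$w_i'-w_i=w_i\big(\exp(-\eta y_i)-1\big)\le\tilde w_i\big(\exp(-\eta y_i)-1\big)\le\tilde w_i\big(\eta g_i-\lambda c_i+\eta^2y_i^2\big),$$
which implies the upper bound in (3). The reward bound follows as before. Step 3′ takes $\mathcal O(E)$ arithmetic operations, and the only exponentials are the $E$ in step 6, which gives the operation count. $\blacksquare$
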